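\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Removing Retaliatory Collusion with Any Positive Penalty:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning agents can keep prices high by threatening to retaliate. Sivachandran and Paleja charge each agent for the total variation (TV) distance between its responses to cooperation and to defection. Their main theorem states that, once the weight of this penalty exceeds a threshold, every Simple Penal Code (SPC) at a fixed point is trivial. We prove the theorem in a few lines, for every positive weight. The idea goes back to Rubinstein's work on automata: a threat is never carried out on the cooperative path, so an agent that drops it keeps its payoff and saves the penalty. We retain two conventions of the original proof: a policy has one action distribution per phase, and a fixed-point policy maximizes its penalized value. An example shows that the statement is false without either one. In particular, it is false if a fixed point means only a stationary Q-table.
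\end{abstract}

\section{Introduction}

When pricing software spread through German gasoline stations, margins rose in the duopolies where both stations adopted it~\citep{assad}. Simulations suggest how this can happen without an agreement: Q-learners come to charge high prices and to answer a price cut with a price war~\citep{calvano}. Sivachandran and Paleja~\citep{sp} model this behavior by Abreu's Simple Penal Codes~\citep{abreu}. Their method, CURB, subtracts from an agent's reward $\lambda$ times a TV distance that measures how strongly the agent reacts to defection. Their Theorem~1 states that in a two-player game every SPC fixed point is trivial, provided that
\begin{equation}\label{eq:old}
\alpha<\frac{\varepsilon^*(\delta)}{2}
\qquad\text{and}\qquad
\lambda>\lambda^*:=\frac{r_{\max}-r_{\min}}{\varepsilon^*(\delta)-2\alpha}.
\end{equation}
Here $\alpha$ is the error rate of the defection detector, and $\varepsilon^*(\delta)=(1-\delta)\Delta^*/(r_{\max}-r_{\min})\in(0,1]$ rescales the loss $\Delta^*$ that punishment inflicts on a deviator.

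Their proof shows that the penalty exceeds the most an agent could lose by giving up retaliation. How much does the agent actually lose? From the start of the game it loses nothing, and so the size of the penalty never has to be estimated. This note has three results.
\textbf{1)} We give a short proof of the theorem in which \eqref{eq:old} is relaxed to $\alpha<1/2$ and $\lambda>0$ (Theorem~\ref{thm:main}).
\textbf{2)} We deduce that the surviving path repeats a stage-game Nash equilibrium, which \citep{sp} does not claim (Corollary~\ref{cor:nash}).
\textbf{3)} We show that two conventions, used in the original proof but absent from the original statement, cannot be omitted (Proposition~\ref{prop:examples}).

\section{Related Work}

\textbf{The original proof.}
The only earlier proof we know is that of \citep{sp}. It starts from Abreu's characterization of SPCs and uses a best-response lemma and an auxiliary path to bound the TV distance below by $\varepsilon^*(\delta)$ (their Lemma~1 and Proposition~2). It transfers the bound to noisy detectors (Corollary~2) and relates zero distance to triviality (Corollary~1 and Proposition~3). Finally it compares the penalty with the full range of the Q-function (Proposition~4).

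\textbf{Costly threats.}
Rubinstein~\citep{rubinstein} and Abreu and Rubinstein~\citep{ar} observed that a player who pays for the states of an automaton discards those that are never visited. This is why grim trigger fails at any positive state cost; see \citep{mj} for a recent treatment. Banks and Sundaram~\citep{bs} also charge for transitions and obtain stage-game Nash play in every period.

\textbf{Positioning of this note.}
The deviation we use is the one from this literature. Our contribution is to notice that it applies to the TV penalty, where it makes all the estimates of \citep{sp} unnecessary. We keep one elementary identity from their proof and derive it again as Proposition~\ref{prop:mix}. Our counterexample uses win-stay, lose-shift, which Usui and Ueda~\citep{uu} showed to solve the Bellman optimality equations of the prisoner's dilemma. No proof below depends on a lemma from these papers.

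\section{Preliminaries}

There are two agents; $j$ denotes either one and $i$ the other. Agent $j$ has actions $A_j$ and a payoff function $r_j$ on $A=A_1\times A_2$. The game is repeated with discount factor $\delta\in(0,1)$. A \emph{path} is a sequence $Q=(q(t))_{t\ge1}$ in $A$, and its value to $j$ is $v_j(Q)=\sum_{t\ge1}\delta^{t-1}r_j(q(t))$.

\begin{assumption}[Finite Game]\label{ass:finite}
The action sets are finite and payoffs lie in $[r_{\min},r_{\max}]$. In period $t$ the agents observe a state $s_t$ from a finite set $S$. The state is determined by the history; for instance, it may list the last $k$ joint actions.
\end{assumption}

A (stationary) \emph{policy} is a map $\pi_j:S\to\Delta(A_j)$. It is \emph{constant} if it has the same value at every state.

\subsection{Simple Penal Codes}

\begin{definition}[Simple Penal Code]
The profile $\sigma(Q^0,Q^1,Q^2)$ begins on the path $Q^0$. It starts $Q^i$ whenever agent $i$ alone departs from the current path, and otherwise continues that path. It is an \emph{SPC} if it is subgame perfect, and it is \emph{trivial} if $Q^0=Q^1=Q^2$.
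\end{definition}

When a policy pair $\pi$ \emph{implements} this profile, it generates $Q^0$ from the start of the game and $Q^i$ after $i$ alone departs from $Q^0$. These are the only features of implementation that Theorem~\ref{thm:main} uses.

\subsection{The Penalty}

For each $i$, split $S$ into cooperation states $C_i$ and punishment states $D_i$, with every state visited along $Q^0$ in $C_i$. In \citep{sp} this split is described both by whether $i$'s last action was a defection and by the phase of the SPC. Our proof works for any split.

A \emph{defection criterion} is a flag $\phi_i\in\{0,1\}$. Let $P$ be the joint law of the state and the flag under which $j$'s responses are measured. This law is left unspecified in \citep{sp}, and we let it depend on the agent and on the policies in any way. Put
\[
\pi_j(\cdot\mid\phi_i=b)=\sum_{s\in S}P(s\mid\phi_i=b)\,\pi_j(s),
\qquad
T_j(\pi)=\bigl\|\pi_j(\cdot\mid\phi_i=1)-\pi_j(\cdot\mid\phi_i=0)\bigr\|_{TV},
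\]
where $\|x\|_{TV}=\frac12\sum_a|x(a)|$, and put $T_j(\pi)=0$ if one value of the flag never occurs. A constant policy thus always has $T_j=0$. The shaped reward is $r_j-\lambda T_j(\pi)$, so the shaped value from the start of the game is
\[
J_j(\pi)=\mathbb{E}_\pi\Bigl[\sum_{t\ge1}\delta^{t-1}r_j(q(t))\Bigr]-\frac{\lambda T_j(\pi)}{1-\delta}.
\]

\begin{assumption}[$\alpha$-Precision]\label{ass:precise}
At the policy pair under study, for some $\alpha<1/2$ and both $i$,
\[
P(D_i\mid\phi_i=1)\ge1-\alpha
\qquad\text{and}\qquad
P(C_i\mid\phi_i=0)\ge1-\alpha .
\]
\end{assumption}

\subsection{SPC Fixed Points}

The term ``SPC fixed point'' has no formal definition in \citep{sp}. We give it the meaning that it has in their proof.

\begin{definition}[SPC Fixed Point]\label{def:fp}
A pair $\pi$ that implements an SPC is an \emph{SPC fixed point} if, for both $j$:
\begin{enumerate}[noitemsep,leftmargin=3em]
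\item[(F1)] $\pi_j$ equals one distribution $\pi_j^C$ on $C_i$ and one distribution $\pi_j^D$ on $D_i$;
\item[(F2)] $J_j(\pi_j,\pi_i)\ge J_j(\pi_j',\pi_i)$ for every policy $\pi_j'$.
\end{enumerate}
\end{definition}

Condition (F1) is how Corollary~2 of \citep{sp} describes a policy consistent with an SPC, and the proofs of their Propositions~3 and~4 both rest on it. Condition (F2) is the property of fixed points invoked at the end of their Appendix~C.3, where each of the compared policies is charged its own penalty. They require it at every state; we need it only at the start. Section~\ref{sec:examples} shows that the theorem fails if either condition is omitted.

\section{Detecting Retaliation via a Mixture Identity}

The penalty vanishes only when the two phases are played alike.

\begin{proposition}[Mixture Identity]\label{prop:mix}
Under Assumption~\ref{ass:precise} and (F1), $T_j(\pi)=\kappa\,\|\pi_j^D-\pi_j^C\|_{TV}$ for some $\kappa\ge1-2\alpha>0$.
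\end{proposition}

\begin{proof}
Let $p_b=P(D_i\mid\phi_i=b)$, so that $\pi_j(\cdot\mid\phi_i=b)=\pi_j^C+p_b(\pi_j^D-\pi_j^C)$. Subtracting the case $b=0$ from the case $b=1$ gives the identity with $\kappa=p_1-p_0\ge(1-\alpha)-\alpha$.
\end{proof}

\section{Eliminating SPCs via Unused Threats}

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumptions~\ref{ass:finite} and~\ref{ass:precise} hold and let $\lambda>0$. At every SPC fixed point both policies are constant and the SPC is trivial.
\end{theorem}

\begin{proof}
Let $\pi$ be an SPC fixed point implementing $\sigma(Q^0,Q^1,Q^2)$, and fix $j$. Suppose that $j$ switches to the constant policy $\pi_j^C$. This policy agrees with $\pi_j$ at every state visited along $Q^0$, so play against $\pi_i$ still follows $Q^0$. Being constant, it pays no penalty. Hence (F2) gives
\[
v_j(Q^0)-\frac{\lambda T_j(\pi)}{1-\delta}\;\ge\;v_j(Q^0),
\]
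and so $T_j(\pi)=0$. By Proposition~\ref{prop:mix}, $\pi_j^D=\pi_j^C$, that is, $\pi_j$ is constant. This holds for both agents. They therefore play the same joint action after every history, and $Q^0=Q^1=Q^2$.
\end{proof}

Since \eqref{eq:old} implies $\alpha<1/2$ and $\lambda>0$, this proves Theorem~1 of \citep{sp}. Nothing in the rest of the note is needed for that proof.

\begin{corollary}[Nash Play]\label{cor:nash}
In Theorem~\ref{thm:main}, the common path repeats a pure Nash equilibrium of the stage game.
\end{corollary}

\begin{proof}
The path repeats one joint action $q$. For $a\in A_j$, the constant policy $a$ pays no penalty, so (F2) gives $r_j(q)\ge r_j(a,q_i)$.
\end{proof}

\section{Counterexamples}\label{sec:examples}

One might read ``fixed point'' as a pair of Q-tables that the shaped update leaves unchanged when the opponent plays greedily. Call the greedy policies of such a pair a \emph{Bellman fixed point}. Appendix~C.3 of \citep{sp} treats (F2) as a consequence of this property, but it is not one. The update charges the current penalty to every action alike, so it does not register what another policy would save.

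\begin{proposition}[Both Conditions Are Needed]\label{prop:examples}
There is a game with a non-trivial SPC, with $\varepsilon^*(\delta)=1/8$, implemented by a pair $\pi$ such that for every $\lambda>0$:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item for one choice of splits and laws with $\alpha=0$, $\pi$ satisfies (F1) and is a Bellman fixed point;
\item for another such choice, $\pi$ satisfies (F2) and is a Bellman fixed point.
\end{enumerate}
\end{proposition}

\begin{proof}
Each agent picks a price $H$ or $L$. With its own action written first, its payoffs are
\[
r(H,H)=0,\qquad r(L,H)=1,\qquad r(H,L)=-3,\qquad r(L,L)=-2 .
\]
Let $\delta=3/4$, and let the state be the last joint action, initially $HH$. Let $\phi_i=1$ exactly when $i$ last played $L$. Let $\pi$ be win-stay, lose-shift: play $H$ at $HH$ and $LL$, and play $L$ at $HL$ and $LH$. This is the profile $\sigma(Q^0,Q^1,Q^2)$ with $Q^0=(HH,HH,\dots)$ and $Q^1=Q^2=(LL,HH,HH,\dots)$. Its unshaped action values are
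\[
\begin{array}{c|cc}
\text{state}&H&L\\\hline
HH,\ LL&0&-1/2\\
HL,\ LH&-9/2&-2
\end{array}
\]
The prescribed action is the unique maximizer in each row. So the table solves the Bellman optimality equation, and each policy is a best response after every history. The profile is therefore a non-trivial SPC, with $\Delta^*=2$ and $\varepsilon^*(\delta)=1/8$.

For any law $P$, subtract $\lambda T_j(\pi)/(1-\delta)$ from every entry. The new table solves the Bellman optimality equation for the reward $r_j-\lambda T_j(\pi)$ and has the same greedy policy. Rewards and transitions against $\pi_i$ are deterministic, so no update changes it. Thus $\pi$ is a Bellman fixed point.

(a) Take $D_i=\{HL,LH\}$, so that (F1) holds. Let $P$ give mass $1/2$ to $HH$ and mass $1/2$ to the state in which $i$ alone played $L$. On these two states the flag, membership in $D_i$, and defection by $i$ in the last period all coincide, so $\alpha=0$.

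(b) Take $D_i=\{\phi_i=1\}$, so that $\alpha=0$, and let $P$ be uniform on the four states. Given either value of the flag, $j$ plays $H$ with probability $1/2$, so $T_j(\pi)=0$. An unshaped best response that pays no penalty satisfies (F2), and does so from every state.
\end{proof}

\section{Discussion \& Conclusion}

The threshold $\lambda^*$ arises in \citep{sp} because the non-retaliating policy is shown to be better at every state, using a worst-case bound on its loss. Optimality already fails if that policy is better at one state, and at the start of the game its loss is zero.

\textbf{Limitations.}
Like the original argument, ours concerns two agents whose policies satisfy (F1) and (F2). It does not show that Q-learning reaches such a pair, and by Proposition~\ref{prop:examples}(a) a retaliatory Q-table can be stationary at any penalty weight. The experiments of \citep{sp} use a penalty estimated from a moving window during learning, so their dependence on $\lambda$ does not conflict with Theorem~\ref{thm:main}. Appendix~\ref{app:variants} treats two looser readings of the model, with exploration and with a third phase.

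\textbf{Conclusion.}
The TV penalty charges an agent for holding a threat, while the cooperative path pays the same whether or not the agent holds it. An optimizing agent therefore drops the threat at any positive charge.

\begin{thebibliography}{9}

\bibitem{abreu}
D.~Abreu. On the theory of infinitely repeated games with discounting. \emph{Econometrica}, 56(2):383--396, 1988.

\bibitem{ar}
D.~Abreu and A.~Rubinstein. The structure of Nash equilibrium in repeated games with finite automata. \emph{Econometrica}, 56(6):1259--1281, 1988.

\bibitem{assad}
S.~Assad, R.~Clark, D.~Ershov, and L.~Xu. Algorithmic pricing and competition: Empirical evidence from the German retail gasoline market. \emph{Journal of Political Economy}, 132(3):723--771, 2024.

\bibitem{bs}
J.~S. Banks and R.~K. Sundaram. Repeated games, finite automata, and complexity. \emph{Games and Economic Behavior}, 2(2):97--117, 1990.

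\bibitem{calvano}
E.~Calvano, G.~Calzolari, V.~Denicol\`o, and S.~Pastorello. Artificial intelligence, algorithmic pricing, and collusion. \emph{American Economic Review}, 110(10):3267--3297, 2020.

\bibitem{mj}
O.~Muhammad and A.~M. Joseph. Equilibrium thresholds in the repeated prisoner's dilemma with state costs. arXiv:2611.36033, 2026.

\bibitem{rubinstein}
A.~Rubinstein. Finite automata play the repeated prisoner's dilemma. \emph{Journal of Economic Theory}, 39(1):83--96, 1986.

\bibitem{sp}
K.~Sivachandran and R.~R. Paleja. Mitigating retaliatory algorithmic collusion in repeated games. arXiv:2609.20548, 2026.

\bibitem{uu}
Y.~Usui and M.~Ueda. Symmetric equilibrium of multi-agent reinforcement learning in repeated prisoner's dilemma. arXiv:2101.11861, 2021.

\end{thebibliography}

\appendix
\section{Variants of the Model}\label{app:variants}

\subsection{Exploring Policies}

The cooperative path is pure in \citep{sp}, but $\varepsilon$-greedy policies are also mentioned there. If agents keep exploring, punishments do occur, and dropping a threat may change an agent's payoff. A constant deviation still gives the conclusion throughout the range \eqref{eq:old}. Write $R=r_{\max}-r_{\min}$, and note that $\lambda^*\ge R/(1-2\alpha)$ because $\varepsilon^*(\delta)\le1$.

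\begin{proposition}
Restrict the policies of each agent $j$ to take values in a compact set $X_j\subseteq\Delta(A_j)$, such as $\Delta(A_j)$ itself or the set of $\varepsilon$-greedy distributions. Let $\pi$ satisfy Assumptions~\ref{ass:finite} and~\ref{ass:precise}, (F1) and (F2), for arbitrary splits of $S$. It need not implement an SPC. If $\lambda>R/(1-2\alpha)$, then both policies are constant.
\end{proposition}

\begin{proof}
Let $\tau_j=\|\pi_j^D-\pi_j^C\|_{TV}$. Choose $x\in X_j$ and $\mu\in\{\pi_i^C,\pi_i^D\}$ to maximize the expected stage payoff $r_j(x,\mu)$, and call the maximum $M$. Against $\pi_i$, the policy $\pi_j$ earns at most $M$ in expectation at every state. The constant policy $x$ pays no penalty, and it earns at least $M-R\tau_i$ at every state because $|r_j(x,\pi_i^C)-r_j(x,\pi_i^D)|\le R\tau_i$. Proposition~\ref{prop:mix} and (F2) now give
\[
\lambda(1-2\alpha)\tau_j\le\lambda T_j(\pi)\le R\tau_i .
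\]
Summing over the two agents yields $\bigl(\lambda(1-2\alpha)-R\bigr)(\tau_1+\tau_2)\le0$, so $\tau_1=\tau_2=0$.
\end{proof}

\subsection{A Separate Phase for an Agent's Own Punishment}

In (F1), as in \citep{sp}, two distributions describe a whole policy. Suppose instead that $C_i$ contains the states along $Q^0$, that $D_i$ contains those along $Q^i$, and that $\pi_j$ is unrestricted on a third set of states, used during $j$'s own punishment. Suppose that $P$ gives this third set no mass, as the mixture formula in \citep{sp} requires.

The proof of Theorem~\ref{thm:main} still gives $\pi_j^D=\pi_j^C$. So $j$ plays a single action $q_j$ throughout $Q^0$ and $Q^i$, and under the SPC it plays $q_j$ whatever $i$ does. By subgame perfection, every action of $i$ on $Q^0$ and $Q^i$ is then a stage best response to $q_j$; otherwise $i$ would gain by always playing one. This holds for both agents. Hence $Q^0$ is a Nash path and punishment costs a deviator nothing, which rules out every SPC with $\Delta^*>0$. If ties between best responses are broken in a fixed order, then also $Q^0=Q^1=Q^2$.

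\end{document}
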